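# How Much Faster Do High-Degree Nodes Over-smooth? The Degree Exponent of Deep Linear Graph Convolution on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2020) bounded the relative distance of a node's representation from its over-smoothed limit by a quantity proportional to $(d+1)^{-1/2}$, where $d$ is the node's degree. They conjectured that high-degree nodes suffer more from over-smoothing. We determine the true degree dependence of the root-mean-square error in their linear propagation model. Our setting is the large-graph limit of supercritical, irregular sparse random graphs whose degrees have a finite moment of order greater than one. At large depth $K$, and for degrees up to a stretched exponential in $K$, the error at degree $d$ is $d^{-\kappa+o(1)}$ times that of an ordinary node. We give an exact formula for $\kappa$ and prove that it is always smaller than $1/2$. If the minimum degree is at least three, $\kappa$ is positive. Otherwise, as in Erdős–Rényi graphs, it is zero.

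## 1. Introduction

Graph convolutional networks (GCNs) (Kipf & Welling, 2017) build node representations by repeatedly averaging over neighbors. After many layers the representations approach a stationary vector that says little about the input. This effect is known as *over-smoothing* (Li et al., 2018). Most analyses of it give one rate for the whole graph (Oono & Suzuki, 2020) and do not say which nodes lose their information first.

Chen et al. (2020) addressed this question in the paper that introduced GCNII. Their Theorem 1 treats linear graph convolution with a residual connection. It yields a bound on the relative error at node $j$ that carries a factor $(d_j+1)^{-1/2}$. This led to their Conjecture 1, which says that over-smoothing affects high-degree nodes more. The factor is natural, since it is the gain from averaging $d_j+1$ independent signals of equal size.

However, two upper bounds cannot tell us which of two errors is smaller. A comparison between nodes needs matching lower bounds, and these must stay accurate as the errors of all nodes tend to zero.

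In this paper, we prove such bounds for the root-mean-square error on sparse random graphs, letting the number of nodes tend to infinity first. We allow every supercritical, irregular degree distribution with a finite moment of order greater than one. At large depth, a node of degree $d$ has $d^{-\kappa+o(1)}$ times the error of an ordinary node. The *degree exponent* $\kappa$ is determined by the moments of a Green function on a random tree.

Second, we locate this exponent. It never equals $1/2$. It vanishes exactly when a positive fraction of the nodes has degree one or two. When the minimum degree is large,

$$\kappa\approx\frac{\log(\text{minimum degree})}{2\log(\text{typical degree of a neighbor})},$$

in a sense made precise in Theorem 1. Thus the conjectured effect has polynomial strength at large depth if and only if the minimum degree is at least three.

## 2. Preliminaries

**Notations.** Let $G$ be a connected graph with adjacency matrix $\mathbf A$, degrees $d_j$ and degree matrix $\mathbf D$. Put

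$$\tilde{\mathbf P}=(\mathbf D+\mathbf I)^{-1/2}(\mathbf A+\mathbf I)(\mathbf D+\mathbf I)^{-1/2},\qquad m_j=2(d_j+1).$$

Let $Q$ be the transition matrix of the *lazy walk*, which moves from $j$ to each neighbor with probability $1/m_j$ and otherwise stays at $j$. It is diagonally similar to $(\mathbf I+\tilde{\mathbf P})/2$ and is positive semidefinite on $\ell^2(m)$.

**GCN with residual connection.** As in Theorem 1 of Chen et al. (2020), we omit weights and activations. We study $\mathbf h^{(K)}=((\mathbf I+\tilde{\mathbf P})/2)^K\mathbf x$ and its limit $\boldsymbol\pi$. Since $\boldsymbol\pi(j)$ is proportional to $\sqrt{d_j+1}$, they divide by this factor to compare nodes. We do the same and define

$$\varepsilon_K(j)=\sup_{\|\mathbf x\|_2\le1}\frac{|\mathbf h^{(K)}(j)-\boldsymbol\pi(j)|}{\sqrt{d_j+1}}.$$

This is also the root-mean-square relative error for independent, centered features of unit variance. It satisfies

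$$\varepsilon_K(j)^2=\frac{Q^{2K}(j,j)}{d_j+1}-\frac1{\sum_i(d_i+1)}.\tag{1}$$

Chen et al. measure a nonnegative input in $\ell^1$. The $\ell^2$ counterpart of their bound has the same degree factor: $\varepsilon_K(j)\le(1-\lambda/2)^K(d_j+1)^{-1/2}$, where $\lambda$ is the spectral gap of $\tilde{\mathbf P}$.

**Sparse random graphs.** Let $D$ be a random degree, and define $N$ by $\mathbb P(N=k)=(k+1)\mathbb P(D=k+1)/\mathbb ED$. Thus $N+1$ is the degree of a random neighbor. We assume throughout that

$$N\text{ is not constant},\qquad 1<\mathbb EN\le\infty,\qquad \mathbb ED^{1+\tau}<\infty\ \text{ for some }\tau\in(0,1).\tag{2}$$

Let $d_{\min}$ be the smallest positive value of $D$. Let $T$ be the Galton–Watson tree with offspring law $N$. Let $T^{(d)}$ consist of a root $o$ joined to $d$ independent copies of $T$.

We say that connected graphs $G_n$ have *local limit $D$* if the following holds for every positive $d$ in the support of $D$. Each fixed-radius ball around a uniform node of degree $d$ converges in law to the corresponding ball of $T^{(d)}$, conditioned to be infinite. The giant components of sparse Erdős–Rényi graphs and of configuration models are the standard examples (van der Hofstad, 2024). In view of (1), we put

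$$\varepsilon_K(T^{(d)})^2=Q^{2K}(o,o)/(d+1).$$

## 3. The Degree Exponent

**Green function.** Define

$$b=\max(1,d_{\min}-1),\qquad \rho=\frac{b+3+2\sqrt b}{2b+4}.$$

The number $\rho$ is the norm of $Q$ on the $(b+1)$-regular tree.

Give the root of $T$ an auxiliary parent, so that a vertex with $N_v$ children has degree $d_v=N_v+1$. Let $T_v$ be the subtree rooted at $v$. Let $Q_v$ be the lazy walk on $T_v$, killed when it steps to the parent of $v$. Put

$$q_v(t)=\frac{Q_v^t(v,v)}{\rho^{t+1}m_v},\qquad g_v=\sum_{t\ge0}q_v(t).$$

We show in Appendix A.1 that $g_v\le b^{-1/2}$ and

$$1/g_v=a_v-\sum_{w\text{ child of }v}g_w,\qquad\text{where } a_v=d_v-(1-\rho)m_v.\tag{3}$$

**Pressure.** Let $F_v$ be the product of $g_u$ over the strict ancestors $u$ of $v$ in $T$. Define

$$Z_r(\beta)=\mathbb E\sum_{|v|=r}F_v^\beta,\qquad \Pi(\beta)=\lim_{r\to\infty}\frac1r\log Z_r(\beta).$$

**Theorem 1.** *Assume (2). For $\beta\ge1-\tau$, the limit $\Pi(\beta)$ exists and is finite. It has a unique zero $\beta_*$, is positive below it, and is negative above it. The degree exponent*

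$$\kappa=1-1/\beta_*$$

*has the following properties.*

1) *If $d_{\min}\le2$, then $\kappa=0$.*

2) *If $d_{\min}\ge3$, then $0<\kappa<1/2$. Moreover, there is a number $\Delta$ between the harmonic and geometric means of $N$ such that*

$$\left|\kappa-\frac{\log(d_{\min}-1)}{2\log\Delta}\right|\le\frac{\log3}{\log\Delta}.$$

The proof is in Appendix A.3.

## 4. Spectral Analysis

### 4.1. Spectral analysis of deep propagation

Our main result shows that $\kappa$ governs over-smoothing.

**Theorem 2.** *Assume (2). There are deterministic numbers $s_K>0$, independent of $d$, with the following properties.*

1) *Fix $d\ge d_{\min}$ and condition on $T^{(d)}$ being infinite. Then $\log(\varepsilon_K(T^{(d)})/s_K)$ is tight as $K\to\infty$.*

2) *For every $\eta>0$ there are $c,C>0$ such that, for all $K\ge C$ and $d_{\min}\le d\le\exp(K^c)$,*

$$\mathbb P\left(d^{-\kappa-\eta}\le\frac{\varepsilon_K(T^{(d)})}{s_K}\le d^{-\kappa+\eta}\right)\ge1-Cd^{-c}.$$

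The first part identifies $s_K$ as the error scale of an ordinary node. The second gives matching upper and lower exponents at high degree.

**Corollary 1.** *Let $D$ be unbounded and satisfy (2), and let $G_n$ have local limit $D$. Let $j$ and $j_0$ be uniform nodes of degrees $d$ and $d_0$ in the support of $D$, with $d_0\ge1$ fixed. First let $n\to\infty$, and then let $K,d\to\infty$ with $\log\log d=o(\log K)$. Then*

$$\frac{\log(\varepsilon_K(j)/\varepsilon_K(j_0))}{\log d}\longrightarrow-\kappa\quad\text{in probability}.$$

Both statements are proved in Appendix A.6.

**Why the exponent drops.** Up to normalization, the squared error at the root is $d^{-2}$ times a sum of $d$ independent branch contributions. Contributions of comparable size would give exponent $1/2$. At large depth, however, rare low-degree regions retain their signal much longer than the rest of the graph. We prove that the contributions develop a power-law tail of index $\beta_*/2<1$. Their sum is then about $d^{2/\beta_*}$, and the error is about $d^{1/\beta_*-1}$.

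### 4.2. Where the exponent 1/2 survives

**Shallow propagation.** Since $Q(o,o)\ge1/2$, we have

$$2^{-K}\le\sqrt{d+1}\,\varepsilon_K(T^{(d)})\le1.$$

The exponent is therefore $1/2$ when $K=o(\log d)$. By Theorem 2, it is within $\eta$ of $\kappa$ for large $d$ once $K\ge(\log d)^{1/c}$. The change occurs at a depth polylogarithmic in the degree.

**Initial residual.** With identity weights, no activation and a constant $\alpha\in(0,1)$, infinitely deep GCNII applies the PageRank filter $\alpha(\mathbf I-(1-\alpha)\tilde{\mathbf P})^{-1}$ of Klicpera et al. (2019). Its spectrum lies in $[\alpha/2,1]$. The analogous error on $T^{(d)}$ thus lies between $\frac\alpha2(d+1)^{-1/2}$ and $(d+1)^{-1/2}$. So the square-root law does hold at infinite depth once an initial residual is present.

## 5. Other Related Work

Sun (2022) restates the degree conjecture, and Yan et al. (2021) relate over-smoothing to relative degree and heterophily. Wu et al. (2022) analyze finite-depth smoothing in contextual stochastic block models. We know of no earlier determination of the degree exponent at large depth.

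Return probabilities on Galton–Watson trees were bounded by Piau (1998), Virág (2000), Müller & Stern (2024) and Heydenreich et al. (2026). These works concern decay in time, and their bounds are too coarse to compare two nodes at the same time. For $b=1$, our Lemmas 1 and 2 are versions of these known estimates, and we use a counting argument of Chen & Peres (2004). For $b\ge2$, they are analogues of the Lifshitz tails on trees studied by Bapst & Semerjian (2011) and Hoecker-Escuti & Schumacher (2014).

Three further ideas have earlier sources. Linearizing the Green function recursion and studying its fractional moments comes from localization theory (Abou-Chacra et al., 1973; Aizenman & Warzel, 2013). Lemma 3 is a quantitative relative of the convolution asymptotics of Chover et al. (1973). Reading a tail index from a moment equation follows the theory of the smoothing transform (Durrett & Liggett, 1983).

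## 6. Examples

**Erdős–Rényi graphs.** For every constant mean degree above one, $D$ is Poisson and $\kappa=0$. No bound of the form $\varepsilon_K(j)\le Cd_j^{-\eta}s_K$ with $\eta>0$ holds uniformly in depth and degree, even for typical nodes.

**Power laws.** Suppose that $\mathbb P(D=k)\propto k^{-p}$ for $k\ge d_{\min}$, where $p>2$. Then $0<\kappa<1/2$ if $d_{\min}\ge3$. Mixing in any small positive fraction of degree-two nodes changes $\kappa$ to zero.

**Intermediate exponents.** Fix $a\in(0,1)$ and $b\ge2$, and put $L=\lceil b^{1/a}\rceil$. Let $N=b$ with probability $1/L$. Otherwise let $N$ be $L$ plus a geometric variable of mean two. The harmonic and geometric means of $N$ lie in $[L/2,L+2]$, so $\kappa\to a/2$ as $b\to\infty$. The possible exponents are therefore dense in $[0,1/2]$.

## 7. Conclusion

For deep linear graph convolution on sparse random graphs satisfying (2), we have determined the exponent with which over-smoothing depends on degree. It is always below $1/2$, and it is positive exactly when $d_{\min}\ge3$.

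The result is asymptotic and takes the graph size to infinity before the depth. It makes no claim about the accuracy of trained nonlinear networks, and it leaves factors $d^{o(1)}$ undetermined. Treating ReLU activations, and depths at which the walk sees the whole graph, are natural next steps.

## A. Proofs

Constants $c,C>0$ may change from line to line. They depend on the law of $D$ and on parameters declared fixed, but never on $t$ or $d$. Sums over $w$ run over the children of the vertex under discussion. Quantities without a vertex subscript refer to the root of $T$, unless we say otherwise. At the root $o$ of $T^{(d)}$, we define $q_o,g_o,a_o$ by the same formulas, with no killing.

### A.1. Green functions

For finitely supported $f$, put $\|f\|^2=\sum_vm_vf_v^2$ and

$$\mathcal E(f)=\langle f,(\rho-Q)f\rangle_m=\sum_va_vf_v^2-2\sum_{\{u,v\}\text{ edge}}f_uf_v.$$

A direct computation gives

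$$a_v=\frac{N_v}{\sqrt b}+\sqrt b\,(1+\ell_v),\qquad \ell_v=\gamma\Big(\frac{N_v}b-1\Big),\qquad \gamma=\frac{b+\sqrt b-2}{b+2}.$$

Here $\gamma=0$ if $b=1$, and $1/3\le\gamma\le2$ otherwise. In particular $\ell_v\ge0$.

Let $y_v$ be any positive numbers. Applying $2f_vf_w\le y_wf_v^2+f_w^2/y_w$ to every edge of $T$ gives

$$\mathcal E(f)\ge\frac{f_{\rm root}^2}{y_{\rm root}}+\sum_v\Big(a_v-\sum_wy_w-\frac1{y_v}\Big)f_v^2.\tag{4}$$

Taking $y\equiv b^{-1/2}$ shows that $\|Q_v\|\le\rho$. The variational formula $1/g_v=\inf\{\mathcal E(f):f_v=1\}$ on $T_v$ then gives

$$1/d_v\le g_v\le b^{-1/2}.$$

On $T^{(d)}$ with $d\ge d_{\min}$, the same choice of $y$ leaves at $o$ the coefficient

$$a_o-\frac d{\sqrt b}=\sqrt b-\frac1{\sqrt b}+\sqrt b\,\gamma\Big(\frac{d-1}b-1\Big)\ge0.\tag{5}$$

Hence $\|Q\|\le\rho$ there as well. Also $g_o\ge1/d$.

By the spectral theorem, $q_v(t)=\int(1-\lambda)^t\,d\mu_v(\lambda)$ for a measure $\mu_v$ on $[0,1]$ of mass $1/(\rho m_v)\le1$. Thus $q_v$ is nonincreasing and $g_v=\int\lambda^{-1}d\mu_v$.

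For $0<z<1$, let $R_v(z)=\sum_tq_v(t)z^{t+1}$. The Schur complement formula gives

$$1/R_v(z)=\rho m_v/z-(m_v-d_v)-\sum_wR_w(z).$$

Letting $z\uparrow1$ proves (3), also at $o$. Differentiating gives

$$R_v'(z)=R_v(z)^2\Big(\rho m_v/z^2+\sum_wR_w'(z)\Big).\tag{6}$$

Write $S_v(t)=\sum_wq_w(t)$. Comparing coefficients in (6), we obtain

$$(t+1)q_v(t)=\rho m_v\sum_{i+j=t}q_v(i)q_v(j)+\sum_{i+j+s=t-2}q_v(i)q_v(j)(s+1)S_v(s).\tag{7}$$

The term $i=j=0$ of the last sum yields

$$q_v(t)\ge S_v(t)/(2m_v^2)\qquad(t\ge3).\tag{8}$$

Put $u_v=1-\sqrt b\,g_v\in[0,1)$. For vertices of $T$, equation (3) becomes

$$g_v=\frac1{\sqrt b(1+U_v)},\qquad u_v=\frac{U_v}{1+U_v},\qquad U_v=\ell_v+\frac1b\sum_wu_w.\tag{9}$$

When $b=1$, $u_v$ is the probability that the walk is never killed. A supercritical Galton–Watson tree is almost surely transient on survival (Lyons, 1990). So almost surely $u_v>0$ exactly when $T_v$ is infinite.

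For $b=1$ we have $1/g_o=\sum_wu_w$. For $b\ge2$, equation (5) gives $1/g_o\ge cd$. In both cases $g_o<\infty$ almost surely when $T^{(d)}$ is infinite. Using Hoeffding's inequality in the first case, we also find that for all large constants $A$,

$$\mathbb P(g_o>A/d)\le Ce^{-cd}.\tag{10}$$

### A.2. Traps

Put $\omega(t)=t^{1/3}$ if $b=1$, and $\omega(t)=t/\log^2(t+2)$ if $b\ge2$.

**Lemma 1.** *We have $\mathbb Eq(t)\le Ce^{-c\omega(t)}$. For fixed $A\ge1$, the same bound holds for $\mathbb E[q_o(t);\,g_o\le A/d]$, uniformly in $d\ge d_{\min}$.*

*Proof.* We may take $t$ large. We will define *bad* vertices so that three properties hold.

- Whether $v$ is bad depends only on $T_v$.
- A vertex is bad with probability at most $C\rho^te^{-c\omega(t)}$.
- If $f$ vanishes on all bad vertices of $T$, then $\mathcal E(f)\ge\nu\|f\|^2$, where $\nu=c\omega(t)/t$.

These properties imply the first claim. Indeed, return paths that avoid bad vertices have total probability at most $(\rho-\nu)^t$. The event that $v$ is the $k$-th distinct vertex visited is independent of $T_v$. So, averaged over the tree, the probability of meeting a bad vertex by time $t$ is at most $C(t+1)\rho^te^{-c\omega(t)}$.

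For the second claim, it is enough to extend the third property to $T^{(d)}$. On the branch at $w$, the form is at least $f_w^2/g_w$. It is also at least $\nu$ times the squared norm on that branch. Combine these bounds with weights $1-\xi$ and $\xi=1/(4A)$, and minimize over each $f_w$. This gives

$$\mathcal E(f)\ge\Big(a_o-\frac{\sum_wg_w}{1-\xi}\Big)f_o^2+\xi\nu\sum_{v\ne o}m_vf_v^2.$$

If $g_o\le A/d$, the first coefficient is at least $1/g_o-2\xi d\ge m_o/(8A)$, as required. It remains to define bad vertices.

*Case $b\ge2$.* Let $p=\mathbb P(N>b)>0$ and $k=\lceil2\log_bt\rceil$. Call $v$ bad if $u_v<p/(2ek)$.

By (9), $\min(u_v,1/k)$ is at least $(1+1/k)^{-1}$ times the average of $\min(u_w,1/k)$ over the first $b$ children. Iterating $k$ times bounds $u_v$ below by $e^{-1}$ times an average over $b^k$ independent subtrees. A vertex with more than $b$ children has $u\ge\gamma/(b+\gamma)\ge1/k$. By Hoeffding's inequality, $v$ is bad with probability at most $\exp(-p^2b^k/2)\le e^{-ct^2}$.

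Now use (4) with $y_v=(1-u_v/2)/\sqrt b$. By (9), the coefficient of $f_v^2$ is at least

$$\sqrt b\Big(\frac{U_v}2-\frac{U_v}{2+U_v}\Big)=\frac{\sqrt b\,U_v^2}{2(2+U_v)}.$$

If $N_v>b$, then $U_v\ge\ell_v\ge cm_v$. If $N_v=b$ and $v$ is not bad, then $U_v\ge c/k$. In either case the coefficient is at least $cm_v/k^2$.

*Case $b=1$.* Call $v$ bad if it is the top vertex of a finite connected set $W$ with $|W|\ge t^{1/3}$ and $|\partial W|\le\xi|W|$. Here $\partial W$ is the edge boundary and $\xi$ is a small constant.

Breadth-first search encodes such a set of size $k$ by a string of $k-1$ acceptances and at most $\xi k$ rejections. There are at most $(k+1)e^{h(\xi)k}$ such strings, where $h(\xi)\to0$ as $\xi\to0$. For a fixed string, the $k$ offspring numbers revealed are independent copies of $N$, and their sum must be at most $(1+\xi)k$. Since $\mathbb EN>1$, this has probability at most $e^{-c_0k}$, with the same $c_0$ for all small $\xi$. Summing over strings and over $k$, we find that $v$ is bad with probability at most $Ce^{-ct^{1/3}}$.

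Every finite connected set has a boundary edge above its top vertex. So a finite set $W$ without bad vertices satisfies $|\partial W|\ge t^{-1/3}|W|$. Consequently

$$m(W)\le6|W|+2|\partial W|\le8t^{1/3}|\partial W|.$$

When $b=1$, $\mathcal E$ is the usual Dirichlet form. Cheeger's inequality states that $\mathcal E(f)\ge\frac12h^2\|f\|^2$ if $|\partial W|\ge h\,m(W)$ for all subsets $W$ of the support of $f$. This gives $\nu=ct^{-2/3}$. ∎

**Lemma 2.** *There are $c_1,C_1>0$ such that $\mathbb P(q(t)\ge e^{-C_1\omega(t)})\ge c_1$ for all large $t$.*

*Proof.* We first describe a finite pattern $W$, called a trap.

If $b\ge2$, the trap consists of $k=\lfloor\frac12\log_bt\rfloor$ generations in which every vertex has $b$ children. Put $f=b^{-j/2}\min(j+1,k-j)$ on generation $j=0,\dots,k-1$.

If $b=1$, choose $i\ge1$ with $\mathbb P(N=i)\mathbb P(N=0)^{i-1}>0$. The trap is a descending path of $k=\lceil t^{1/3}\rceil$ vertices, each with $i$ children, together with the $i-1$ side children of each, which are leaves. Put $f=\min(j+1,k-j)$ on the $j$-th path vertex and on its leaves.

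In both cases $|W|\le C\omega(t)$, and $T$ begins with a trap with probability at least $e^{-C\omega(t)}$. Also

$$\mathcal E(f)/\|f\|^2\le C/k^2\le C\omega(t)/t.$$

Taking the trace of the $t$-th power of the walk restricted to $W$, we find a vertex of $W$ whose return probability at time $t$ is at least $\rho^te^{-C\omega(t)}$.

Delete the children of every vertex of $T$ that has more than $N_0$ children. For a large constant $N_0$, the remaining process is supercritical. By the second moment method, its generation $L$ has at least $e^{cL}$ vertices with probability bounded below, for all large $L$. The original subtrees at these vertices are independent copies of $T$. For $L=\lceil C\omega(t)\rceil$ with $C$ large, one of them begins with a trap with probability bounded below.

On this event, the chosen vertex of the trap is joined to the root by a path of length $L'\le C\omega(t)$ with bounded degrees. The walk can follow this path, return to that vertex after $t$ steps, and follow the path back. Hence

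$$q(t)\ge q(t+2L')\ge e^{-CL'}e^{-C\omega(t)}.\qquad∎$$

### A.3. Proof of Theorem 1

**Removing the dependence on $T_v$.** Let $v_0,\dots,v_r=v$ be the path from the root to $v$. Write $U_{v_k}=B_k+u_{v_{k+1}}/b$. Then $B_k\ge0$ depends only on the number of siblings of $v_{k+1}$ and on their subtrees. Induction with (9) gives

$$\prod_{j<k}(1+U_{v_j})=p_k+e_ku_{v_k},$$

where $p_0=1$, $e_0=0$, and

$$p_{k+1}=p_k+(p_k+e_k)B_k,\qquad e_{k+1}=(p_k+e_k)/b.$$

In particular $e_{k+1}/p_{k+1}\le(1+e_k/p_k)/b$. The weight $\bar F_v=b^{-r/2}/p_r\le1$ does not depend on $T_v$, and

$$F_v\le\bar F_v\le(r+1)F_v,\qquad\text{with }\bar F_v\le2F_v\text{ if }b\ge2.\tag{11}$$

Define $\bar Z_r$ like $Z_r$, with $\bar F_v$ in place of $F_v$. Since $p_{k+1}\ge(1+B_k)p_k$, we have $\bar Z_r\le\bar Z_1^r$.

**Existence.** We have $\mathbb E[(1+B_0)^{-1}\mid N]\le C/N$. For $b\ge2$ this follows from $B_0\ge\ell_{v_0}$. For $b=1$ it follows from Hoeffding's inequality. Jensen's inequality then gives $\bar Z_1(1-\tau)\le C\,\mathbb EN^\tau<\infty$. In the other direction, $Z_r(\beta)\ge(\mathbb E[N(N+1)^{-\beta}])^r$.

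By (11) and independence,

$$Z_{r+s}\le\bar Z_rZ_s\le(r+1)^\beta Z_rZ_s.$$

Thus $\limsup_sZ_s^{1/s}\le\bar Z_r^{1/r}\le((r+1)^\beta Z_r)^{1/r}$ for every $r$. It follows that $\Pi$ exists and is finite on $[1-\tau,\infty)$, and that $\Pi\le r^{-1}\log\bar Z_r$. The function $\Pi$ is nonincreasing, and it is convex by Hölder's inequality.

**Case $b=1$.** Equation (9) gives $\sum_{|v|=r}F_vu_v=u_{\rm root}$. Taking expectations and using (11), we get $1\le\bar Z_r(1)\le r+1$. Hence $\Pi(1)=0$.

As $\beta\to\infty$, $\bar Z_1(\beta)$ tends to the expected number of children all of whose siblings have finite subtrees. This is the derivative of the offspring generating function at the extinction probability, which is less than one. So $\Pi$ is eventually negative. Convexity gives the stated signs, with $\beta_*=1$.

**Case $b\ge2$.** Since $F_v\le b^{-|v|/2}$, the function $\Pi$ is strictly decreasing. By (3),

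$$\frac{1-g_v}{g_v}=\sum_w(1-g_w)-(1-\rho)m_v\le\rho\sum_w(1-g_w).$$

Iterating gives $\sum_{|v|=r}F_v\ge\rho^{-r}(1-b^{-1/2})$. As $\rho<1$, we obtain $\Pi(1)>0$.

Next, iterate (6) at $z=1$ and use (11):

$$\mathbb ER'(1)\ge\rho\,\mathbb E\sum_vF_v^2g_v^2m_v\ge\frac\rho4\,\mathbb E[g^2m]\sum_r\bar Z_r(2).$$

The left side equals $\sum_t(t+1)\mathbb Eq(t)$, which is finite by Lemma 1. Thus $\bar Z_r(2)<1$ for some $r$, and $\Pi(2)<0$. This proves $1<\beta_*<2$, that is, $0<\kappa<1/2$.

Finally, (9) and $1/3\le\gamma\le2$ give $\sqrt b/(3N_v)\le g_v\le3\sqrt b/N_v$. Since $\Pi(\beta_*)=0$,

$$\big|\beta_*\log\sqrt b+\log\mathbb EN^{1-\beta_*}\big|\le\beta_*\log3.$$

Put $\Delta=(\mathbb EN^{1-\beta_*})^{1/(1-\beta_*)}$. This is a power mean of order in $(-1,0)$, so it lies between the harmonic and geometric means. Dividing by $\beta_*\log\Delta$ completes the proof. ∎

### A.4. A linear recursion for return probabilities

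The next lemma is deterministic. In it, we fix any vertex with finite $g$, possibly $o$, and drop its subscript. Put $\sigma=\sum_w\mu_w$.

**Lemma 3.** *Let $\theta>0$ be smaller than a suitable absolute constant. Let $0<\Lambda\le1/2$, $\delta=\theta\Lambda$ and $t\ge1/\delta$. Suppose that*

$$\int_{[0,\Lambda]}\frac{d\mu}\lambda\le\frac{\theta g}t,\qquad g\,\sigma([0,\Lambda])\le\frac\theta t.\tag{12}$$

*Then, with an absolute constant $C$,*

$$(1-C\sqrt\theta)\,g^2S(t)\le q(t)\le(1+C\theta)\,g^2S(t)+Ct^2e^{-\delta t}.$$

*Proof.* For the lower bound, keep only the terms with $i,j<k=\lceil\sqrt\theta\,t\rceil$ in the last sum of (7). For these terms, $S(s)\ge S(t)$ and $s+1\ge t+1-2k$. Moreover,

$$\sum_{i<k}q(i)=\int\frac{1-(1-\lambda)^k}\lambda\,d\mu\ge(1-e^{-\Lambda k})(1-\theta)g.$$

Since $\Lambda k\ge\theta^{-1/2}$, the lower bound follows.

For the upper bound, first take $z=1-\Lambda$. We have

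$$R(z)=\int\frac{z\,d\mu}{1-z(1-\lambda)},\qquad R'(z)=\int\frac{d\mu}{(1-z(1-\lambda))^2},$$

and $\Lambda\le1-z(1-\lambda)\le2\max(\lambda,\Lambda)$. Thus $R(z)\ge g/8$ and $R'(z)\le2R(z)/\Lambda$. Equation (6) gives

$$\rho m+\int_{\lambda>\Lambda}\frac{d\sigma}{\lambda^2}\le\frac C{\Lambda g}\le\frac{C\theta t}g.\tag{13}$$

Let $\lambda\le\delta$, and write $y=(1-\lambda')/(1-\lambda)$. Split the following integrals at $\lambda'=\Lambda$. Below $\Lambda$, use $y\le1$ and (12). Above $\Lambda$, use $(1-y)^{-1}\le((1-\theta)\lambda')^{-1}$ and (13). This gives

$$\int_{\lambda'\ge\lambda}\sum_{i\le t}y^i\,d\mu(\lambda')\le(1+4\theta)g,\qquad \int_{\lambda'\ge\lambda}\sum_{s\le t}(s+1)y^s\,d\sigma(\lambda')\le\frac{C\theta t}g.\tag{14}$$

Now replace each factor on the right of (7) by its spectral integral. Divide the domain according to the smallest spectral variable $\lambda$.

- If $\lambda\le\delta$ and it belongs to $S$, factor out $(1-\lambda)^{t-2}$. By (14), the contribution is at most $(t+1)(1+C\theta)g^2S(t)$.
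- If $\lambda\le\delta$ and it belongs to a factor $q$, the same step with (13) and (14) bounds the contribution by $C\theta t\,q(t)$.
- If $\lambda>\delta$, the contribution is at most $Ct^3e^{-\delta t}$. Here we use that $\mu$ has mass at most $2/m$ and $\sigma$ has mass at most $m$.

Move the second contribution to the left side of (7) and divide by $t+1$. ∎

**Lemma 4.** *Fix $A\ge1$ and $r\ge1$. There is $c>0$ such that, for large $t$, each statement below holds with probability at least $1-\exp(-t^c)$.*

1) *On $T$,*

$$\frac12\sum_{|v|=r}F_v^2q_v(t)\le q(t)\le2\sum_{|v|=r}F_v^2q_v(t)+e^{-A\omega(t)}.$$

2) *On $T^{(d)}$, for any given $d_{\min}\le d\le\exp(t^c)$, either $g_o>A/d$ or*

$$q_o(t)\le2g_o^2S_o(t)+e^{-A\omega(t)}.$$

*Proof.* Fix $\theta$ so small that the $r$-th powers of the two factors in Lemma 3 lie in $[1/2,2]$. Put $\delta=(A+1)\omega(t)/t$ and $\Lambda=\delta/\theta$. For every $s$,

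$$\int_{[0,\Lambda]}\frac{d\mu}\lambda\le(1-\Lambda)^{-s}\sum_{i\ge s}q(i).$$

By Lemma 1, the expectation is at most $C\exp(2\Lambda s-c\omega(s))$. Take $s=\lceil t^\zeta\rceil$. For a small enough constant $\zeta>0$ and large $t$, we have $4\Lambda s\le c\omega(s)$ under either definition of $\omega$. So the expectation is at most $e_t=\exp(-t^{c_0})$ for some $c_0\in(0,1/3)$. The same bound holds at $o$ on the event $g_o\le A/d$.

Suppose the degree of the vertex is at most $e_t^{-1/3}$. Then $e_t^{1/3}\le g\le A$ in the cases under consideration. Markov's inequality shows that this degree bound holds and (12) fails with probability at most $Cte_t^{2/3}$. Lemma 3 now proves part 2.

Since $\mathbb EN^\tau<\infty$, condition (12) fails at the root of $T$ with probability at most $f=e_t^{c'}$, for some $c'>0$.

Let $n_j$ be the size of generation $j$. We have $\mathbb E[n_{j+1}^\tau\mid n_j]\le n_j\mathbb EN^\tau$. Hence

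$$\mathbb P(n_{j+1}>L)\le\mathbb P(n_j>L^{\tau/2})+CL^{-\tau/2},$$

and by induction

$$\mathbb P\Big(\max_{j\le r}n_j>L\Big)\le CL^{-c}.\tag{15}$$

Take $L=f^{-1/2}$ and apply a union bound in each generation. With the required probability, the first $r$ generations each have at most $L$ vertices, and all these vertices satisfy (12). Iterate Lemma 3. Since $g_v\le1$, the additive errors sum to at most $CrLt^2e^{-\delta t}\le e^{-A\omega(t)}$. ∎

### A.5. The tail of a branch contribution

Define

$$\phi(x)=\phi_t(x)=\mathbb E\big[1-e^{-q(t)/x^2}\big].$$

This function decreases continuously from $1$ to $0$. Let $p_\infty$ be the survival probability of $T$, and put $\phi_0=\min(c_1,p_\infty)/2$. Define $x_t$ by $\phi(x_t)=\phi_0$. For large $t$, Lemma 2 gives

$$x_t^2\ge e^{-C_1\omega(t)}.\tag{16}$$

**Lemma 5.** *For each $\xi\in(0,1)$ there is $c_\xi>0$ such that, for $t\ge3$,*

$$\phi(x)\ge\xi\quad\Longrightarrow\quad\mathbb P\big(T\text{ is infinite},\ q(t)<c_\xi x^2\big)\le\xi.$$

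*Moreover, $\phi(yx_t)\to0$ as $y\to\infty$, uniformly in $t\ge3$.*

*Proof.* The hypothesis implies $\mathbb P(q(t)\ge\xi x^2/2)\ge\xi/2$. On survival, $n_r\to\infty$. We can therefore fix $r$ so that, outside an event of probability $\xi/2$, an infinite tree has a vertex $v$ in generation $r$ with $q_v(t)\ge\xi x^2/2$. Outside a further event of probability $\xi/2$, all degrees in earlier generations are bounded by a constant. Applying (8) along the path to $v$ proves the implication.

Now let $\xi\le p_\infty/4$ and suppose that $\phi(yx_t)\ge\xi$. The implication gives

$$p_\infty/2\ge\phi(x_t)\ge\tfrac34p_\infty(1-e^{-c_\xi y^2}).$$

This bounds $y$ in terms of $\xi$. ∎

**Lemma 6.** *Fix $1-\tau\le\beta_-<\beta_*<\beta_+$. For large $t$ and $1\le y\le\exp(t^c)$,*

$$C^{-1}y^{-\beta_+}\le\phi(yx_t)\le Cy^{-\beta_-}.$$

*Proof. Upper bound.* For $|v|=r$, put $y_v=2(r+1)/\bar F_v$. Then $F_v^2/2\ge y_v^{-2}$ by (11). Let $\mathcal A$ be the event that generations $0,\dots,r$ contain at most $L$ vertices. Since $\Pi(\beta_-)>0$, we can fix $r$ and then $L$ so that

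$$\mathbb E\Big[1_{\mathcal A}\sum_{|v|=r}y_v^{-\beta_-}\Big]\ge3.\tag{17}$$

On $\mathcal A$ we have $2\le y_v\le L'$ for a constant $L'$.

Put $X_v=1-\exp(-q_v(t)/(xy_v)^2)$. We use Lemma 4 and the inequality

$$1-\prod_v(1-X_v)\ge\sum_vX_v-\sum_{v\ne v'}X_vX_{v'}.$$

In the first sum, $\mathcal A$ and $y_v$ do not depend on $T_v$. In the second, $X_v\le1-e^{-q_v(t)/x^2}$, and these upper bounds are independent given the tree up to generation $r$. Therefore

$$\phi(x)\ge\mathbb E\Big[1_{\mathcal A}\sum_{|v|=r}\phi(xy_v)\Big]-L^2\phi(x)^2-f,$$

where $f=\exp(-t^c)$ bounds the failure probability in Lemma 4.

Suppose that $f\le\phi(x)\le L^{-2}$. Then the expectation is at most $3\phi(x)$. By (17), some $y\in[2,L']$ satisfies $\phi(xy)\le y^{-\beta_-}\phi(x)$. Repeat this step until $\phi$ falls below $f$, and use monotonicity between successive points. We obtain

$$\phi(xy)\le Cy^{-\beta_-}\phi(x)+f\qquad\text{whenever }y\ge1\text{ and }\phi(x)\le L^{-2}.\tag{18}$$

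Define $x_t'$ by $\phi(x_t')=\min(\phi_0,L^{-2})$. Lemma 5 gives $x_t\le x_t'\le Cx_t$. Applying (18) at $x_t'$ proves the upper bound, after decreasing $c$.

*Lower bound.* Keep $L$ and $f$ as above. Since $\Pi(\beta_+)<0$, we can fix a new $r$ with $\bar Z_r(\beta_+)\le2^{-\beta_+}/8$. Now put $y_v=1/\bar F_v\ge1$.

Let $x\ge x_t'$. Use Lemma 4 with $A=C_1+1$, together with (15), (16) and the subadditivity of $s\mapsto1-e^{-s}$. This gives

$$\phi(x)\le2\,\mathbb E\Big[1_{\{n_r\le f^{-1/2}\}}\sum_{|v|=r}\phi(xy_v)\Big]+\exp(-t^c).$$

By (18), the terms with $y_v>L''$ contribute at most

$$C\phi(x)\,\mathbb E\sum_{v:\,y_v>L''}y_v^{-\beta_-}+2f^{1/2}.$$

Since $\bar Z_r(\beta_-)<\infty$, we can fix $L''$ so that the first term is at most $\phi(x)/4$. Let $f'=\exp(-t^{c'})$ bound the sum of the additive errors. Whenever $\phi(x)\ge4f'$, we get

$$\phi(x)\le4\,\mathbb E\sum_{v:\,y_v\le L''}\phi(xy_v).$$

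By the choice of $r$, some $y\in[1,L'']$ must satisfy $\phi(xy)\ge(2/y)^{\beta_+}\phi(x)$. Monotonicity forces $y\ge2$.

Iterating from $x_t'$ produces points $x$, with successive ratios in $[2,L'']$, at which

$$\phi(x)\ge\phi(x_t')(x/x_t')^{-\beta_+}.$$

The iteration continues while the right side is at least $4f'$. For any $c<c'$ and large $t$, it therefore passes $x_t\exp(t^c)$. Monotonicity between successive points completes the proof. ∎

### A.6. Proof of Theorem 2 and Corollary 1

Put $t=2K$ and $s_K=\sqrt{2\rho^{t+1}}\,x_t$. Then

$$\varepsilon_K(T^{(d)})^2/s_K^2=q_o(t)/x_t^2.$$

Write $S=S_o(t)$, which is a sum of $d$ independent copies of $q(t)$. Fix $A\ge C_1+1$, and let $d\le\exp(t^c)$ with $c$ small. By (8), (16) and Lemma 4,

$$\frac S{32d^2}\le q_o(t)\le\frac{2A^2S+x_t^2}{d^2}.\tag{19}$$

The lower bound always holds. The upper bound holds on $\{g_o\le A/d\}$, outside an event of probability $\exp(-t^c)\le1/d$.

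Since $\mathbb Ee^{-S/x^2}=(1-\phi(x))^d$, Markov's inequality gives

$$\mathbb P(S\le x^2)\le e^{1-d\phi(x)},\qquad\mathbb P(S>x^2)\le2d\phi(x).\tag{20}$$

*Part 1.* Fix $d$. By Lemma 5 and (20), $S/x_t^2$ is tight. If $T^{(d)}$ is infinite, then so is one of its branches. Lemma 5, applied at $x=x_t$ with arbitrarily small $\xi$, shows that $x_t^2/S$ is also tight on this event. Finally, $g_o$ is almost surely finite on this event. Taking $A$ large in (19) proves the claim.

*Part 2.* We may assume $\eta<1$. Choose $A$ as in (10). Choose $\beta_\pm$ so close to $\beta_*$ that

$$\beta_+\Big(\frac1{\beta_*}-\frac\eta2\Big)<1<\beta_-\Big(\frac1{\beta_*}+\frac\eta2\Big).$$

Apply Lemma 6 and (20) at $x=d^{1/\beta_*\pm\eta/2}x_t$. With probability at least $1-Cd^{-c}$,

$$d^{1/\beta_*-\eta/2}\le\sqrt S/x_t\le d^{1/\beta_*+\eta/2}.$$

Since $1/\beta_*-1=-\kappa$, equations (10) and (19) prove the claim for all $d$ above a constant. Increasing $C$ covers the remaining degrees.

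*Corollary 1.* For fixed $K$, the quantity $Q^{2K}(j,j)$ depends only on the ball of radius $K+1$ around $j$. The last term in (1) tends to zero as $n\to\infty$. Thus $\varepsilon_K(j)$ converges in law to $\varepsilon_K(T^{(d)})$ conditioned on survival, and likewise for $j_0$. This conditioning increases probabilities by a factor of at most $1/p_\infty$.

For each fixed $c>0$, the condition $\log\log d=o(\log K)$ eventually gives $d\le\exp(K^c)$. Apply part 2 to $j$ and part 1 to $j_0$. ∎
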